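# A short proof for continual finite-sum minimization under the Polyak-Łojasiewicz condition

Claude

*Autonomous unpublished manuscript*

## Abstract

In *continual finite-sum minimization* (CFSM), functions $f_1,\dots,f_n$ arrive one at a time, and after the $i$-th arrival one must return an $\epsilon$-minimizer of their current average. A recent theorem states that $\tilde{\mathcal O}(n/\sqrt\epsilon)$ gradient evaluations suffice when every such average satisfies the Polyak-Łojasiewicz (PL) condition. We prove this bound from one drift inequality and one telescoping sum. The method is gradient descent, run only when the previous answer may have become too inaccurate. It is deterministic, loses no logarithmic factor in $n$ or $\epsilon$, and needs only one of the two original assumptions. We also treat the variance-reduced method for which the theorem was first stated. That method meets the bound when $n\ge1/\sqrt\epsilon$, once its iteration counts are corrected, but it cannot meet it for all $n$ and $\epsilon$.

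## 1 Introduction

*Finite-sum minimization* is the task of approximately minimizing an average of functions $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$, typically the losses of a model on $n$ data points. The cost of a method is its number of *first-order oracles* (FOs), each of which returns one gradient $\nabla f_j(x)$.

*Growing data sets:* When data arrive over time, a good model is needed after every arrival. Mavrothalassitis et al. (2024) formalized this requirement as follows.

**Definition 1.** *Let $g_i:=\frac1i\sum_{j\le i}f_j$ and $g_i^\star:=\min_x g_i(x)$. A method solves CFSM with accuracy $\epsilon$ if at every stage $i\in[n]$, having queried only $f_1,\dots,f_i$, it returns a point $\hat x_i$ with $g_i(\hat x_i)-g_i^\star\le\epsilon$. For a randomized method the inequality is required in expectation.*

They studied strongly convex functions and proposed the variance-reduced method CSVRG. The paper *Continual finite-sum minimization under the Polyak-Łojasiewicz condition*, cited below as [CPL], treats the non-convex case. Its main theorem asserts a bound of $\tilde{\mathcal O}(n/\sqrt\epsilon)$ FOs, through a variant called CSVRG-PL. The argument there, which is the only earlier one we know, rests on seven lemmas. They control the bias and variance of a gradient estimator, a stochastic recursion with decreasing step sizes, the quality of warm starts, and the number of full gradients.

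**Our contribution and results:** We show that the bound requires no stochastic analysis.

**Main Result.** *A deterministic method, LazyGD (Algorithm 1), solves CFSM under the hypotheses of [CPL] with $\mathcal O(n/\sqrt\epsilon)$ FOs.*

At an old minimizer, the gradients of the old functions cancel. If a fraction $\alpha$ of the data is new, the current gradient there is therefore $\mathcal O(\alpha)$, and the PL condition bounds the error by $\mathcal O(\alpha^2)$. So an answer can be reused until a fraction $\alpha\approx\sqrt\epsilon$ of the data is new. At that point a full gradient costs at most $1/\alpha$ FOs per new function.

**Remark 1** (Earlier work). The closest precursor is the baseline SGD-sparse of Mavrothalassitis et al. (2024), which also recomputes only occasionally and uses $\mathcal O(\log n/\epsilon^2)$ FOs for strongly convex functions. Our rule for when to recompute is the full-gradient rule of CSVRG.

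Our Lemma 2 is a PL counterpart of their Lemma 6. A related estimate on compact domains appears in Appendix A of [CPL], where it only motivates an assumption. Charles & Papailiopoulos (2018) study stability under the PL condition.

Warm starts on growing samples are used by Daneshmand et al. (2016), who also bound the new gradient at the old minimizer, and by Mokhtari & Ribeiro (2017). Neel et al. (2021) use warm-started gradient descent after additions and deletions. Our observation is that these elementary ideas already give the bound of [CPL].

Table 1: Guarantees for CFSM under the PL condition. The assumptions are stated in Section 2.

| Method | Number of FOs | Assumptions | Accuracy |
|---|---|---|---|
| CSVRG-PL, as stated in [CPL] | $\mathcal O(n\log n/\sqrt\epsilon)$ | 1 and 2 | in expectation |
| CSVRG-PL, corrected (Proposition 1) | $\mathcal O(n/\sqrt\epsilon+\log n/\epsilon)$ | 2 | in expectation |
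| **LazyGD (Theorem 1)** | $\mathcal O(n/\sqrt\epsilon)$ | 1 | deterministic |

The paper makes two contributions.

**1.** We give a short proof of the $\mathcal O(n/\sqrt\epsilon)$ bound, with no restriction relating $n$ to $\epsilon$. It relies on no lemma of the works above.

**2.** Separately, we determine up to logarithmic factors when CSVRG-PL itself can attain the bound. This shows that a change of method is needed to obtain the theorem in full. The proof of the main result does not use this part.

## 2 Preliminaries and results

Fix constants $0<\mu\le L$, and write $\kappa:=L/\mu$ and $[n]:=\{1,\dots,n\}$.

**Definition 2.** *A differentiable function $g:\mathbb R^d\to\mathbb R$ is $L$-smooth if $\nabla g$ is $L$-Lipschitz.*

Integrating along a segment gives the usual consequence
$$g(y)\le g(x)+\langle\nabla g(x),y-x\rangle+\tfrac L2\|y-x\|^2. \tag{1}$$

**Definition 3** (PL condition). *A differentiable function $g$ with minimum value $g^\star$ is $\mu$-PL if $\|\nabla g(x)\|^2\ge2\mu\,(g(x)-g^\star)$ for every $x$.*

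As in [CPL], we assume throughout that every $f_i$, and hence every $g_i$, is $L$-smooth, and that every $g_i$ is $\mu$-PL. Let $\mathcal X_i^\star$ be the set of minimizers of $g_i$. We measure error by
$$e_i(x):=\sqrt{g_i(x)-g_i^\star},$$
so the PL condition reads $\sqrt{2\mu}\,e_i(x)\le\|\nabla g_i(x)\|$. Theorem 1 of [CPL] makes two further assumptions.

**Assumption 1.** *There is $D>0$ with $\|\nabla f_i(z)\|\le LD$ whenever $i>j$ and $z\in\mathcal X_j^\star$.*

**Assumption 2.** *There is $K>0$ with $\|z-z'\|^2\le K\frac{i-j}{i}$ whenever $i>j$, $z\in\mathcal X_i^\star$ and $z'\in\mathcal X_j^\star$.*

**Remark 2.** We state Assumption 1 for all minimizers, which is how [CPL] uses it. Under Assumption 2 it would be enough to require it at one minimizer per stage. Indeed, $\mathcal X_j^\star$ then has diameter at most $2\sqrt K$ for $j<n$, so smoothness gives our version with $D+2\sqrt K$ in place of $D$.

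**Theorem 1.** *Under Assumption 1, for every $n\ge1$ and $\epsilon\in(0,1]$, the deterministic first-order method LazyGD returns points with*
$$g_i(\hat x_i)-g_i^\star\le\epsilon\qquad\text{for all } i\in[n],$$
*using $\mathcal O(n/\sqrt\epsilon)$ FOs in total.*

As in [CPL], the notation $\mathcal O(\cdot)$ hides the problem constants and the dependence on the initial point $\hat x_0$. Theorem 3 gives the explicit count.

## 3 Our method and convergence results

Let $\mathrm{GD}_i(x,T)$ be the result of $T$ steps $x\leftarrow x-\nabla g_i(x)/L$ started at $x$. It costs $iT$ FOs, and $\mathrm{GD}_i(x,0)=x$. The parameters of the method are
$$\alpha:=\frac{\sqrt{\mu\epsilon/2}}{LD},\qquad m:=\lceil2\kappa\ln(3\kappa)\rceil,\qquad T_1:=\left\lceil\kappa\ln\Big(1+\frac{2\kappa^2\|\nabla f_1(\hat x_0)\|^2}{\mu\epsilon}\Big)\right\rceil .$$

---

**Algorithm 1** LazyGD

1. $\hat x_1\leftarrow\mathrm{GD}_1(\hat x_0,T_1)$ and $p\leftarrow1$
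2. **for** $i=2,\dots,n$ **do**
3. $\qquad k_i\leftarrow\lfloor (i-p)/(\alpha i)\rfloor$
4. $\qquad\hat x_i\leftarrow\mathrm{GD}_i(\hat x_p,\,mk_i)$  ▷ no FOs when $k_i=0$
5. $\qquad$**if** $k_i\ge1$ **then** $p\leftarrow i$

---

The index $p$ is the last stage at which work was done. The integer $k_i$ is the fraction of data that has arrived since then, rounded down in units of $\alpha$.

We first record two classical facts about a single PL function (Polyak, 1963; Karimi et al., 2016). Appendix A proves them for completeness.

**Lemma 1.** *For every $i$ and $x$:*

*(a) $e_i(\mathrm{GD}_i(x,T))\le\exp(-T/(2\kappa))\,e_i(x)$;*

*(b) some $z\in\mathcal X_i^\star$ satisfies $\|x-z\|\le\sqrt{2/\mu}\;e_i(x)$.*

The next inequality, proved in Appendix B, is the only link between different stages that we need.

**Lemma 2** (Drift). *Under Assumption 1, for all $p<i$ and all $x$,*
$$e_i(x)\le\kappa\,e_p(x)+\frac{i-p}{\alpha i}\cdot\frac{\sqrt\epsilon}{2}.$$

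Thus a point with $e_p\le\sqrt\epsilon/(2\kappa)$ remains $\epsilon$-optimal as long as $k_i=0$. When $k_i\ge1$, its error bound is linear in $k_i$, while Step 4 shrinks the error exponentially in $k_i$. This gives the accuracy guarantee, proved in Appendix C.

**Theorem 2.** *Under Assumption 1, Algorithm 1 satisfies $g_i(\hat x_i)-g_i^\star\le\epsilon$ at every stage.*

To count FOs, we charge each run of gradient descent to the functions that arrived since the previous run (Appendix D).

**Theorem 3.** *Algorithm 1 uses at most*
$$1+T_1+\frac{mn}{\alpha}\;=\;1+T_1+\lceil2\kappa\ln(3\kappa)\rceil\,LD\sqrt{\frac2\mu}\cdot\frac{n}{\sqrt\epsilon}\quad\text{FOs.}$$

Since $T_1$ is logarithmic in $1/\epsilon$, Theorems 2 and 3 prove Theorem 1.

The theorem in [CPL] names CSVRG-PL as the method that attains the bound. The following proposition, proved in Appendix E, shows how much of that attribution can be kept.

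**Proposition 1.** *Let $n\ge2$ and $\epsilon\in(0,1]$.*

*(a) Under Assumption 2, CSVRG-PL with a suitable refresh rate and iteration counts solves CFSM with $\mathcal O(n/\sqrt\epsilon+\log n/\epsilon)$ FOs. For $n\ge1/\sqrt\epsilon$ this is $\mathcal O(n\log n/\sqrt\epsilon)$.*

*(b) There is an instance satisfying Assumptions 1 and 2, with absolute constants, on which CSVRG-PL needs at least $1/(16\epsilon)-1$ iterations at stage 2.*

By (b), no choice of iteration counts gives CSVRG-PL complexity $\tilde{\mathcal O}(n/\sqrt\epsilon)$ when $n$ is fixed and $\epsilon\to0$. The discrepancy comes from the inequality $i-\mathrm{prev}\le\alpha i$ in Appendix G of [CPL]. It fails for $i<1/\alpha$, because $i-\mathrm{prev}\ge1$.

## 4 Conclusion

Under the PL condition, the error of an old minimizer is at most quadratic in the fraction of new data. Together with the linear convergence of gradient descent, this gives the $\mathcal O(n/\sqrt\epsilon)$ bound for CFSM.

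**Limitations:** We do not improve the exponent of $\epsilon$. Our leading constant involves $D$, whereas that of [CPL] involves $K$, so the two constants are not comparable in general. We make no claim about performance on neural networks.

## A Proof of Lemma 1

Drop the index $i$. For $0<h\le1/L$, put $x^+:=x-h\nabla g(x)$ and $\theta:=1-Lh/2$. By (1),
$$e(x)^2-e(x^+)^2\ge\theta h\,\|\nabla g(x)\|^2. \tag{2}$$
For $h=1/L$, the PL condition bounds the right side below by $e(x)^2/\kappa$. Iterating gives (a).

For general $h$, the left side of (2) is at most $2e(x)\,(e(x)-e(x^+))$, and the right side is at least $\theta\sqrt{2\mu}\,e(x)\,\|x^+-x\|$. Hence
$$\theta\,\|x^+-x\|\le\sqrt{2/\mu}\;\big(e(x)-e(x^+)\big).$$
This also holds when $e(x)=0$, since then $x^+=x$. Summing shows that the trajectory from $x$ has length at most $\sqrt{2/\mu}\,e(x)/\theta$. It therefore converges to a stationary point, which is a minimizer by the PL condition. Letting $h\to0$ gives (b), because $\mathcal X^\star$ is closed. $\square$

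## B Proof of Lemma 2

Take $z\in\mathcal X_p^\star$ as in Lemma 1(b). Since $\nabla g_p(z)=0$, we have $\nabla g_i(z)=\frac1i\sum_{j=p+1}^i\nabla f_j(z)$. The PL condition, smoothness and Assumption 1 now give
$$\sqrt{2\mu}\,e_i(x)\le\|\nabla g_i(x)\|\le L\|x-z\|+\|\nabla g_i(z)\|\le L\sqrt{2/\mu}\;e_p(x)+\frac{i-p}{i}\,LD .$$
Divide by $\sqrt{2\mu}$ and use $LD/\sqrt{2\mu}=\sqrt\epsilon/(2\alpha)$. $\square$

## C Proof of Theorem 2

We maintain the invariant $e_p(\hat x_p)\le\sqrt\epsilon/(2\kappa)$. It holds after Step 1, by Lemma 1(a), the bound $e_1(\hat x_0)^2\le\|\nabla f_1(\hat x_0)\|^2/(2\mu)$ and the choice of $T_1$.

At a stage $i\ge2$ we have $(i-p)/(\alpha i)<k_i+1$. Lemma 2 and the invariant give
$$e_i(\hat x_p)\le(k_i+2)\,\frac{\sqrt\epsilon}{2}.$$
If $k_i=0$, then $\hat x_i=\hat x_p$ satisfies $e_i(\hat x_i)\le\sqrt\epsilon$, and $p$ is unchanged. If $k_i\ge1$, then Lemma 1(a) and $k_i+2\le3^{k_i}$ give
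$$e_i(\hat x_i)\le\frac{k_i+2}{(3\kappa)^{k_i}}\cdot\frac{\sqrt\epsilon}{2}\le\frac{\sqrt\epsilon}{2\kappa}.$$
So $\hat x_i$ is $\epsilon$-optimal, and the invariant holds for the new value $p=i$. $\square$

## D Overall complexity

*Proof of Theorem 3.* Stage 1 costs at most $1+T_1$ FOs. Let $1=p_0<p_1<\dots<p_r\le n$ be the successive values of $p$. For $s\ge1$, stage $i=p_s$ costs $imk_i\le m(p_s-p_{s-1})/\alpha$ FOs, and all other stages cost nothing. These bounds telescope to at most $mn/\alpha$. $\square$

This completes the proof of Theorem 1.

## E Discussion on CSVRG-PL

We recall the method of [CPL]. In this appendix $\alpha\in(0,1]$ denotes its refresh rate.

Stage 1 runs gradient descent. A stage $i\ge2$ is a *refresh* if $i-q\ge\alpha i$, where $q$ is the previous refresh stage, or $0$ if there is none. In particular, stage 2 is a refresh. The anchor index is $p=i-1$ at a refresh and $p=q$ otherwise. Starting from $x^0=\hat x_{i-1}$, the method iterates
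$$x^{t+1}=x^t-\gamma_t\big(\nabla f_{u_t}(x^t)-\nabla f_{u_t}(\hat x_p)+\nabla g_i(\hat x_p)\big),\qquad\gamma_t=\frac{2}{\mu(t+c)},$$
and returns $\hat x_i=x^{T_i}$. Here $c=4\kappa+4\kappa^3$, and the indices $u_t$ are independent and uniform in $[i]$. The direction is the estimator of Johnson & Zhang (2013).

Each iteration costs two FOs. A refresh spends another $2i$ FOs on $\nabla g_i(\hat x_{i-1})$ and $\nabla g_i(\hat x_i)$. Any other stage updates the anchor gradient with one FO, using $ig_i=(i-1)g_{i-1}+f_i$.

### E.1 Proof of Proposition 1(a)

The argument condenses the outline of [CPL] and uses the standard stochastic descent recursion for PL functions (Karimi et al., 2016). Take $\alpha=\sqrt\epsilon$ and $T_1$ as in Section 3. For $i\ge2$ set
$$S_i:=\frac{4\epsilon}{\mu}+2K\max\{\alpha,1/i\},\qquad T_i:=\lceil cLS_i/\epsilon\rceil .$$

Stage 1 is accurate by Lemma 1(a). Suppose that all stages before $i$ are accurate in expectation. For $j\in\{p,i-1\}$ let $R_j:=\sup_{z\in\mathcal X_i^\star}\|\hat x_j-z\|$. Both indices are deterministic and satisfy $(i-j)/i\le\max\{\alpha,1/i\}$. Lemma 1(b) and Assumption 2 give
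$$R_j\le\sqrt{2/\mu}\,e_j(\hat x_j)+\sqrt{K(i-j)/i},\qquad\text{so}\qquad\mathbb E R_j^2\le S_i .$$
Put $b_t:=\mathbb E\,e_i(x^t)^2$. Applying (1) at a minimizer of $g_i$ gives $b_0\le LS_i/2$.

Conditionally on the past, the direction has mean $\nabla g_i(x^t)$. Its variance is at most
$$L^2\|x^t-\hat x_p\|^2\le L^2\Big(\frac4\mu\,e_i(x^t)^2+2R_p^2\Big),$$
by smoothness and Lemma 1(b). Since $L\gamma_t\le1$, inequality (1) and the PL condition yield
$$b_{t+1}\le\big(1-2\mu\gamma_t+(\kappa+2\kappa^3)\mu^2\gamma_t^2\big)\,b_t+L^3\gamma_t^2S_i\le\Big(1-\frac2s\Big)b_t+\frac{M}{s^2},$$
where $s:=t+c$ and $M:=cLS_i$. The second inequality uses $(\kappa+2\kappa^3)\mu\gamma_t\le1$ and $4\kappa^2\le c$.

Now $b_0\le M/c$, and $b_t\le M/s$ implies $b_{t+1}\le M(s-1)/s^2\le M/(s+1)$. Hence $b_{T_i}\le M/T_i\le\epsilon$, so stage $i$ is accurate.

A refresh costs $2i\le2(i-q)/\alpha$ FOs, and these bounds telescope to at most $2n/\alpha$. The total is therefore at most
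$$\frac{2n}{\alpha}+n+2\sum_{i=1}^nT_i=\mathcal O\Big(\frac n{\sqrt\epsilon}+\frac{\log n}{\epsilon}\Big).\qquad\square$$

### E.2 Proof of Proposition 1(b)

On $\mathbb R$, take $\hat x_0=0$ and
$$f_1(x)=\tfrac12x^2,\qquad f_2(x)=\tfrac32x^2-4x,\qquad f_i(x)=x^2-2x\quad(i\ge3).$$
Then $g_i(x)=(x-1)^2-1$ for all $i\ge2$. All hypotheses hold with $\mu=1$, $L=3$, $D=4/3$ and $K=2$.

Stage 1 returns $0$, which is both the starting point and the anchor of stage 2. The direction at that stage is $(2+\xi_t)x^t-2$, where the $\xi_t$ are independent uniform signs. So $w_t:=x^t-1$ satisfies
$$w_{t+1}=(1-2\gamma_t)w_t-\gamma_t\xi_t(1+w_t).$$
The expected error is $v_t:=\mathbb Ew_t^2$. Using $(1+w)^2\ge\frac12-w^2$, we obtain
$$v_{t+1}\ge(1-\gamma_t)(1-3\gamma_t)\,v_t+\gamma_t^2/2 .$$
The coefficient of $v_t$ is nonnegative because $\gamma_t\le1/3$. Therefore $v_t\ge b\ge0$ implies
$$v_{t+1}\ge b-4\gamma_tb+\gamma_t^2/2\ge b-8b^2 .$$
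For $b=1/(16s)$ with $s\ge1$, the last expression is at least $1/(16(s+1))$. Since $v_0=1$, induction gives $v_t\ge1/(16(t+1))$ for all $t$. Accuracy $\epsilon$ thus forces $T_2\ge1/(16\epsilon)-1$. The same proof applies to any deterministic step sizes in $[0,1/L]$. $\square$
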